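# Sharp Limits of Homogeneous Equivalence in Robust Instability Analysis of Cyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hara et al. showed that a cyclic network with unweighted multiplicative uncertainty is stabilized as cheaply by one common perturbation as by independent ones. This paper determines how far that equivalence extends to the high-pass weight $s/(s+\xi)$ of their genetic example. We consider a negative feedback ring of an odd number $n$ of identical stable, minimum-phase agents, with relative degree $d\ge1$ and static gain per stage above one. Put $\gamma=d/(d+1)$. For fixed $\xi\in(0,1]$ and large $n$, the robust instability radius has order $n^{2\gamma}$ for a common perturbation and order $n^{\gamma}$ for independent ones. With at most $q$ distinct perturbations, $2\le q\le n$, the order is $(n^3/q)^{\gamma/2}$, and one deviating agent already changes the exponent. The modal small-gain bound stays bounded throughout. The equivalence does hold whenever the radius is below one, and we prove that this threshold cannot be raised.

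## I. Introduction

Rings of repressing genes, such as the repressilator [4], oscillate when their equilibrium is unstable [5]. The robustness of this mechanism is measured by the robust instability radius (RIR), the infimal $H_\infty$ norm of a stable perturbation that stabilizes the linearized system. Finding it is a strong stabilization problem [6] with a norm objective, and a small-gain bound gives the answer only under additional conditions [7].

For networks, Hara, Hori, Iwasaki, Kao and Khong [1], [2] distinguish the radius $\rho_*$ for independent perturbations from the radius $\rho_h$ for a common one. Building on [3], they prove in [1, Thm. 2] that $\rho_*=\rho_h$ for cyclic networks. They then give conditions under which this value equals a modal small-gain bound $\varrho_+$. Their theory takes the uncertainty weight to be $1$. Their application [1, Sec. VII] uses the weight $s/(s+\xi)$, because a perturbation with nonzero static gain would move the equilibrium.

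We show that this change of weight matters. Consider a negative feedback ring of an odd number $n$ of identical stable, minimum-phase agents, with relative degree $d\ge1$ and static gain per stage above one. Let $\gamma=d/(d+1)$ and $0<\xi\le1$. We obtain two results.

First, Theorem 1 determines the RIR, up to constants depending only on the nominal stage, for every permitted number of distinct perturbations. For fixed $\xi$ and large $n$, the orders are as follows.

| Permitted perturbations | Order of the RIR | Genetic network of [1] |
|---|---|---|
| all identical | $n^{2\gamma}$ | $n^{4/3}$ |
| all but one identical | $n^{3\gamma/2}$ | $n$ |
| at most $q$ distinct, $2\le q\le n$ | $(n^3/q)^{\gamma/2}$ | $n\,q^{-1/3}$ |
| independent | $n^{\gamma}$ | $n^{2/3}$ |

Thus $\rho_*$ is of the order of $\sqrt{\rho_h}$, while $\varrho_+$ stays bounded.

Second, Theorem 2 locates the point at which the equivalence breaks down. The argument of [1] still gives $\rho_*=\rho_h$ when $\rho_*<1$. However, if $\xi n\to0$ and $\xi n^2\to\infty$, then $\rho_*\to1$ and $\rho_h\to\infty$.

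It is known that heterogeneous node parameters can improve the stability of symmetric networks, including directed rings [8], [9]. Those works tune parameters of a given model, whereas our lower bounds cover dynamic perturbations of every order. To our knowledge, no such separation was known for the RIR of a cyclic network.

Several ideas in the proofs are borrowed. Omitted-value theorems are an established tool in simultaneous stabilization [10], and our homogeneous bound uses the curvature argument of Ahlfors [11]. The heterogeneous bound combines a Poisson integral constraint, in the spirit of [12], with the logarithmic derivative argument behind the polynomial $abc$ theorem [13], [14]. See [15] for versions of that theorem on bounded domains. Writing the return difference as an exponential is a standard device in strong stabilization [16].

Section II formulates the problem and Section III collects analytic tools. Section IV establishes the orders in the table, and Section V proves the threshold result. Section VI returns to the genetic network, and Section VII concludes. Three technical lemmas are proved in the appendix.

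### Notation

ORHP and CRHP denote the open and closed right half planes. The set of proper, stable, real rational functions is $\mathcal{RH}_\infty$. We write $\mathcal A$ for the set of bounded continuous functions on the CRHP that are analytic in the ORHP and real on $[0,\infty)$. For real $x$, put $x^\pm=\max(\pm x,0)$. Inequalities between functions of $s$ hold on the CRHP unless another domain is given.

The letters $c,C,c_0,C_1,\dots$ denote positive constants that depend only on the nominal stage $f$ defined below. Those without subscripts may change from line to line.

## II. Problem Formulation

Agent $i$ has transfer function $h(1+w\delta_i)$. Its input is $-\mu$ times the output of agent $i-1$, where $\mu>0$ and indices are taken modulo $n$. Two assumptions are in force throughout.

**[Assumption 1]:** The integer $n\ge3$ is odd. The function $f:=\mu h\in\mathcal{RH}_\infty$ has relative degree $d\ge1$, has no zeros in the CRHP, and satisfies $K:=f(0)>1$.

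**[Assumption 2]:** The weight is $w(s)=s/(s+\xi)$ with $0<\xi\le1$, and every $\delta_i$ belongs to $\mathcal{RH}_\infty$.

Define
$$
L_i:=f(1+w\delta_i),\qquad F:=L_1\cdots L_n. \tag{1}
$$
All blocks are stable, so $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ stabilizes the network if and only if
$$
1+L_1(s)\cdots L_n(s)\neq0\quad\text{in the CRHP}. \tag{2}
$$

**Definition 1.** For $1\le q\le n$, let $\rho_q$ be the infimum of $\|\Delta\|_\infty$ over stabilizing $\Delta$ with at most $q$ distinct diagonal entries. In particular, $\rho_h=\rho_1$ and $\rho_*=\rho_n$.

Even $n$ needs no analysis. The characteristic function is then $1-F$, which is negative at $0$ and tends to $1$ at infinity, so no stabilizing perturbation exists.

The modal bound of [1], [2] is $\varrho_+=\max_k1/\|g_k\|_\infty$. Here $g_k=w\lambda_kh/(1-\lambda_kh)$, the $\lambda_k$ are the eigenvalues of the interconnection matrix, and the maximum runs over the unstable modes. Since $|\lambda_k|=\mu$, evaluation at $s=j$ gives
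$$
\varrho_+\le\sqrt2\,\bigl(1+1/|f(j)|\bigr) \tag{3}
$$
for all $n$ and $\xi$ for which $\varrho_+$ is defined.

Our aim is to express $\rho_q$ through
$$
\gamma:=\frac d{d+1},\qquad
N_q:=\begin{cases}n^2,&q=1,\\ n^{3/2}q^{-1/2},&2\le q\le n.\end{cases} \tag{4}
$$
We will use the elementary bounds
$$
c\le|f(s)|\max(1,|s|)^d\le C,\qquad |f(s)-K|\le C|s|,\qquad
\frac12\le\frac{|w(s)|}{\min(1,|s|/\xi)}\le1. \tag{5}
$$

## III. Cyclic Network: Preliminaries

We use standard facts of potential theory [17]. For $g\in\mathcal A$, the function $\log|g|$ is at most the Poisson integral of its boundary values. The harmonic measure of $\{j\omega:|\omega|>R\}$ at $t>0$ is $(2/\pi)\arctan(t/R)$.

If $J$ is analytic with $\Re J\ge0$ in the ORHP, Harnack's inequalities show that $t\,\Re J(t)$ is nondecreasing for $t>0$ and that
$$
|J'(s)|\le\frac{\Re J(s)}{\Re s},\qquad
\Re J(s)\le\frac{|s+t|^2}{t\,\Re s}\,\Re J(t). \tag{6}
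$$

We also need Landau's theorem, which follows from Schottky's theorem [11] and Cauchy's estimate. There is an absolute constant $C_0$ such that every analytic function $g$ on the unit disc that omits $0$ and $1$ and has $|g(0)|\le1$ satisfies $|g'(0)|\le C_0$.

The next two lemmas are proved in the appendix. The first allows irrational functions in our constructions.

**Lemma 1.** Let $L_1,\dots,L_n\in\mathcal A$ satisfy (2) and $|L_i-f|\le r|fw|$. If at most $q$ of them are distinct, then $\rho_q\le r$.

**Lemma 2.** Let $v\ge0$ be superharmonic in the ORHP, and let $t,\tau>0$. The mean of $v$ over the circle $|s-\tau|=\tau/2$ is at most $4\max(t/\tau,\tau/t)\,v(t)$.

## IV. Cyclic Network: Sharp RIR Analysis

### A. Objective and Illustrative Example

A perturbation of given norm leaves $L_i$ close to $K$ at low frequencies and small at high frequencies. The question is how wide the band between these two ranges must be. Two propositions show that the required ratio of frequencies has order $N_q$.

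**Proposition 1.** Let $L_1,\dots,L_n\in\mathcal{RH}_\infty$ be strictly proper and satisfy (2), with at most $q$ of them distinct. Suppose that
$$
|L_i(s)-K|\le|s|\ \text{ for all } s,\qquad |L_i(s)|\le\tfrac12\ \text{ for }|s|\ge R. \tag{7}
$$
Then $R\ge cN_q$.

**Proposition 2.** For each $1\le q\le n$ there are $L_1,\dots,L_n\in\mathcal A$, of which $n-q+1$ coincide, that satisfy (2) and
$$
|L_i(s)-K|\le C|s|,\qquad |L_i(s)|\le C\min\{1,(N_q/|s|)^d\}. \tag{8}
$$

The following example shows the mechanism for $q=n$, under the extra condition $1+K^n<2^n$. Put
$$
a=(1+K^n)^{1/n}-1\in(K-1,1),\qquad \psi=(1+s/n)^{-d},\qquad X=1+a\psi^n.
$$
For $1\le i\le(n-1)/2$, let
$$
P_i=X^2-2\cos(2\pi i/n)X+1,\qquad L_i=K\psi\,P_i/P_i(0).
$$
Let $L_i=K\psi$ for the remaining agents.

We have $X^n-1=a\psi^n\prod_iP_i$, and both sides equal $K^n$ at $s=0$. Hence $1+F=X^n$, which has no CRHP zeros because $a<1$. The bounds (8) follow from $P_i(0)\ge(K-1)^2$, $|X|\le2$ and $|X(s)-X(0)|\le d|s|$.

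Here the right half plane zeros of $F$ are shared out among the agents. Identical agents cannot do this, since every zero of $L^n$ has multiplicity at least $n$.

### B. Lower Bound for Homogeneous Perturbations

Put $t_0=(K-1)/2$ and $K_1=(K+1)/2>1$. By (7), $L_i(t)\ge K_1$ on $[0,t_0]$. The next lemma therefore proves Proposition 1 for $q=1$.

**Lemma 3.** Let $L\in\mathcal A$ tend to zero at infinity and satisfy $L^n\ne-1$ in the ORHP. If $L\ge K_1$ on $[0,t_0]$ and $|L(R)|\le1/2$ for some $R>0$, then $R\ge cn^2$.

*Proof.* Write $\sigma=\Re s$. Suppose $\sigma>0$ and $|L(s)|=1$. Then $L(s)$ lies on the arc between two adjacent roots $z_1,z_2$ of $z^n=-1$. Landau's theorem applies to
$$
z\mapsto\frac{L(s+\sigma z)-z_1}{z_2-z_1}
$$
and gives
$$
\sigma|L'(s)|\le\beta:=2\pi C_0/n. \tag{9}
$$

Let $b=1+2\beta$, and let $g$ be either $L$ or $1/L$. On the part of the ORHP where $|g|\le1$, define
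$$
v=\frac{2b\,\sigma|g'|}{b^2-|g|^2}.
$$
By (9), $v<1$ where $|g|=1$. Moreover, $v\to0$ at the imaginary axis and at infinity. This follows from Cauchy's estimate, because $L$ is uniformly continuous and tends to zero.

If $\sup v>1$, the supremum is therefore attained at an interior point. At that point
$$
\nabla^2\log v=(v^2-1)/\sigma^2>0,
$$
which is impossible at a maximum. Thus $v\le1$.

With $\chi(x)=\log\frac{b+x}{b-x}$, this means
$$
\Bigl|\frac d{dt}\chi(g(t))\Bigr|\le\frac1t\quad\text{whenever } t>0,\ |g(t)|\le1.
$$
Clearly $R>t_0$. Let $t_1\le t_2$ be the first and last points of $[t_0,R]$ at which $|L|=1$. Integrate over $[t_0,t_1]$ with $g=1/L$, and over $[t_2,R]$ with $g=L$. Since $|\chi(\pm1)|\ge\log(1/\beta)$, we obtain
$$
\frac{t_1}{t_0}\ge\frac1\beta\,\frac{K_1-1}{K_1+1},\qquad \frac R{t_2}\ge\frac1{3\beta}.
$$
Multiplying these inequalities proves the lemma. ∎

### C. Lower Bound for Heterogeneous Perturbations

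Assume the hypotheses of Proposition 1, with exactly $q$ distinct functions. It suffices to prove $R\ge cn^{3/2}q^{-1/2}$.

Replace each $L_i(s)$ by $L_i(t_0(s+1)/2)$, keeping the same names. Put $R_1=2R/t_0$ and $\Lambda(s)=4K(s+2)$. Then:

- On $\Re s\ge-1$, we have $|L_i|\le|\Lambda|/2$ and $0<|1+F|\le|\Lambda|^n$.
- In the CRHP, Cauchy's estimate gives $|L_i'|\le|\Lambda|$.
- In the CRHP, $|L_i(s)|\le1/2$ for $|s|\ge R_1$.
- We have $L_i(1)\ge K_1$, and hence $R_1>1$.

Let $\Phi=\log(1+F)$ be the branch that is real on the real axis, and let $u=\Re\Phi$. It tends to zero at infinity and satisfies
$$
|\Phi(s)|\le2^{1-n}\quad\text{for }|s|\ge R_1. \tag{10}
$$
In the ORHP, define
$$
H_\pm(s)=\frac1\pi\int_{\mathbb R}\frac{u^\pm(j\omega)}{s-j\omega}\,d\omega .
$$
The real parts of $H_\pm$ are the Poisson integrals of $u^\pm$. Both functions are real on the positive axis, and $\Phi=H_+-H_-$. With $c_0=\log K_1$, Harnack's inequality gives
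$$
\frac{c_0n}t\le\frac{\Phi(1)}t\le H_+(t)\le n\log\Lambda(t)\qquad(t\ge1). \tag{11}
$$

The first lemma shows that a narrow band forces $H_+$ and $H_-$ to nearly cancel.

**Lemma 4.** If $t\ge1$ and $\Phi(t)\ge1$, then
$$
R_1\ge\frac{(n-1)\,t}{2\log_2\bigl(4H_+(t)/\Phi(t)\bigr)} .
$$

*Proof.* Put $x=H_+(t)\ge1$ and
$$
G=\frac x{x+H_-}-\frac x{x+H_+}=\frac{x\,\Phi}{(x+H_+)(x+H_-)}.
$$
Both terms of the difference take values in the disc with diameter $[0,1]$, so $|G|\le1$. The last expression gives $|G|\le|\Phi|$.

By (10), $t<R_1$. The set $|\omega|>R_1$ therefore has harmonic measure at least $t/(2R_1)$ at $t$. The two-constants theorem and (10) yield
$$
G(t)\le2^{-(n-1)t/(2R_1)}.
$$
On the other hand, $H_-(t)\le x$ gives $G(t)\ge\Phi(t)/(4x)$. ∎

The second lemma shows that, with few distinct agents, such cancellation forces $\Phi$ to be almost constant. To state it, apply (6) to $n\log\Lambda-\Phi$ in the half plane $\Re s>-1$. The real part of this function is nonnegative there and is at most $n\log(12K)$ at $s=1$. Hence, for some $C_1\ge1$,
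$$
|\Phi'|\le C_1n|\Lambda|^2\quad\text{in the CRHP}. \tag{12}
$$
Thus $\Theta:=\log\bigl(C_1n|\Lambda|^2/|\Phi'|\bigr)$ is nonnegative and superharmonic.

**Lemma 5.** With $C_2=\log(48K)$, for all $1\le\tau\le t$,
$$
\tau\min\{H_+(\tau),H_-(\tau)\}\le12C_2\,q\tau^2+12\,t\,\Theta(t).
$$

*Proof.* Let $M_1,\dots,M_q$ be the distinct functions among the $L_i$, with multiplicities $n_1,\dots,n_q$. Put
$$
Q=\prod_{l=1}^qM_l,\qquad \Psi=Q\,\frac{F'}F=\sum_{l=1}^qn_lM_l'\prod_{m\ne l}M_m .
$$
Then $\Psi\in\mathcal{RH}_\infty$ and $|\Psi|\le n|\Lambda|^q$. Since $\Phi'=F'/(1+F)$,
$$
Q\Phi'=(1-e^{-\Phi})\Psi. \tag{13}
$$
By (12) and (13), both $|\Psi|$ and $|e^{-\Phi}\Psi|$ are at most $2C_1n|\Lambda|^{q+2}$. The same bound therefore holds for $|\Psi|e^{u^-}$. Taking logarithms on the imaginary axis and then Poisson integrals gives
$$
\log|\Psi|\le\log\bigl(2C_1n|\Lambda|^{q+2}\bigr)-\Re H_-
$$
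in the ORHP.

Identity (13) also gives $|Q\Phi'|\le2e^{u^-}|\Psi|$. Since $\Re H_--u^-=\min\{\Re H_+,\Re H_-\}$, it follows that
$$
\min\{\Re H_+,\Re H_-\}\le\Gamma+\Theta,\qquad \Gamma:=\log\frac{4|\Lambda|^q}{|Q|}. \tag{14}
$$
The function $\Gamma$ is nonnegative and superharmonic. Also $\Gamma(1)\le C_2q$, because $Q(1)\ge1$.

Average (14) over $|s-\tau|=\tau/2$. By Harnack's inequality in the disc $|s-\tau|<\tau$, the left side is at least $\frac13\min\{H_+(\tau),H_-(\tau)\}$. By Lemma 2, the right side is at most $4\tau\Gamma(1)+4(t/\tau)\Theta(t)$. ∎

*Completion of the proof of Proposition 1.* Since $R_1>1$, we may assume that $n$ exceeds any fixed constant. Put
$$
T=\sqrt{\frac{c_0n}{48C_2q}}\le\sqrt n .
$$
We show that $R_1\ge cnT$ in each of three cases.

*Case 1: $T<1$.* Lemma 4 at $t=1$ and (11) give $R_1\ge cn$.

*Case 2: $T\ge1$ and $\Phi(T)\ge H_+(T)/2$.* By (11), $\Phi(T)\ge c_0\sqrt n/2\ge1$. Lemma 4 gives $R_1\ge(n-1)T/6$.

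*Case 3: $T\ge1$ and $\Phi(T)<H_+(T)/2$.* Let $\tau$ be the first point of $[1,T]$ with $\Phi(\tau)\le H_+(\tau)/2$. Either $\tau=1$ or equality holds. In both situations, (11) gives
$$
\Phi(\tau)\ge\frac{c_0n}{2\tau}\ge2,\qquad \min\{H_+(\tau),H_-(\tau)\}\ge\frac{c_0n}{2\tau}.
$$
Since $12C_2q\tau^2\le c_0n/4$, Lemma 5 yields $\Theta(t)\ge c_0n/(48t)$ for all $t\ge\tau$. Consequently,
$$
|\Phi'(t)|\le Cn^{5/2}\exp\bigl(-c_0n^{1/4}/48\bigr)\qquad(\tau\le t\le n^{3/4}).
$$
For large $n$, integration gives $\Phi(n^{3/4})\ge1$. Lemma 4 and (11) now give
$$
R_1\ge cn^{7/4}/\log n\ge cnT .
$$
This completes the proof. ∎

### D. Construction of Stabilizing Perturbations

For $R\ge1$ and $0<\nu\le1$, define the lag filter
$$
L_0=\ell\psi,\qquad \ell(s)=\frac{s+K}{s+1},\qquad \psi(s)=\frac1{(1+s/R)(1+\nu s/R)^{d-1}} . \tag{15}
$$
It satisfies
$$
|L_0|\le K\min\Bigl\{1,\Bigl(\frac R{\nu|s|}\Bigr)^d\Bigr\},\qquad |L_0'/L_0|\le C,\qquad |L_0-K|\le C|s|. \tag{16}
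$$
The following lemma, proved in the appendix, modifies $L_0^n$ so that a smaller $R$ suffices.

**Lemma 6.** Let $T\ge1$, $0<\nu\le1$ and $R=4KdnT$. Let $k,m$ be positive integers with $k\ge n/T^2$ and $n/T\le m\le n$. There are all-pass functions $B_1,\dots,B_k\in\mathcal{RH}_\infty$ and a function $V\in\mathcal A$ such that
$$
1+L_0^n\,V^m\,B_1\cdots B_k\ne0
$$
in the CRHP, and
$$
|B_i-1|\le C_3|s|,\qquad |V|\le C_3,\qquad |V-1|\le C_3\frac nm|s| .
$$
The constant $C_3\ge1$ depends only on $K$ and $d$.

*Proof of Proposition 2.* For $q\ge2$, apply Lemma 6 with $k=q-1$, $T=\sqrt{n/k}$, $m=n$ and $\nu=1$. Then $R\le CN_q$. Take $L_i=L_0VB_i$ for $i\le k$ and $L_i=L_0V$ otherwise. Conditions (2) and (8) follow from the lemma and (16).

For $q=1$, take every $L_i$ equal to $L_0$, with $\nu=1$. The gain $|L_0(j\omega)|$ decreases strictly for $\omega>0$. It crosses $1$ at the frequency $\omega_c$ given by
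$$
\frac{K^2-1}{1+\omega_c^2}=\Bigl(1+\frac{\omega_c^2}{R^2}\Bigr)^d-1 .
$$
As $R\to\infty$, this gives $\omega_c^4\sim(K^2-1)R^2/d$. The phase lag of $L_0$ at $\omega_c$ is thus at most
$$
K/\omega_c+d\omega_c/R=O(R^{-1/2}).
$$
Choose $R=Cn^2$ with $C$ so large that this lag is less than $\pi/n$.

Let $\operatorname{Log}$ be the principal logarithm, and let $\log F$ be the branch that is real at $0$. On the imaginary axis, use $\log F+\operatorname{Log}(1+1/F)$ for $|\omega|\le\omega_c$ and $\operatorname{Log}(1+F)$ for $|\omega|\ge\omega_c$. These expressions agree at $\pm\omega_c$, where $|\Im\log F|<\pi$. They define a continuous logarithm of $1+F$ that vanishes at $\pm j\infty$. The argument principle gives (2), and (16) gives (8). ∎

### E. Order of the RIR

**Theorem 1.** Under Assumptions 1 and 2, there are $c,C>0$, depending only on $f$, such that for all odd $n\ge3$, all $1\le q\le n$ and all $0<\xi\le1$,
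$$
c\,(1+\xi N_q)^\gamma\ \le\ 1+\rho_q\ \le\ C\,(1+\xi N_q)^\gamma .
$$
The upper bound holds even if $n-q+1$ agents must share one perturbation.

*Proof.* Let a stabilizing $\Delta$ have norm $r$ and at most $q$ distinct entries. By (5), the functions in (1) satisfy
$$
|L_i-K|\le a|s|,\qquad a:=C(1+r)/\xi .
$$
They also satisfy $|L_i|\le1/2$ for $|s|\ge C(1+r)^{1/d}$. Proposition 1 applied to $L_i(s/a)$ gives $\xi N_q\le C(1+r)^{1+1/d}$. This proves the lower bound.

For the upper bound, take $L_i$ from Proposition 2. Put $t=(1+\xi N_q)^\gamma$ and $\widetilde L_i(s)=L_i(ts/\xi)$. Rescaling preserves (2). Since $t\ge1$ and $(\xi N_q/t)^d\le t$, the bounds (5) and (8) give
$$
|\widetilde L_i-K|\le Ct|s|/\xi,\qquad |\widetilde L_i|\le Ct|f| .
$$
Use the first inequality for $|s|\le\xi$ and the second for $|s|\ge\xi$. Together with (5), they give $|\widetilde L_i-f|\le Ct|fw|$. Lemma 1 now yields $\rho_q\le Ct$. Its proof keeps equal functions equal, which gives the last assertion. ∎

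**Remark 1.** The improvement over $N_1=n^2$ requires nonminimum-phase perturbed agents. If no $L_i$ in Proposition 1 vanishes in the ORHP, Lemma 3 applies to $F^{1/n}$. Every stabilizing $\Delta$ of this kind therefore satisfies $1+\|\Delta\|_\infty\ge c(1+\xi n^2)^\gamma$, however many distinct entries it has.

**Remark 2.** Consider any fixed biproper weight in $\mathcal{RH}_\infty$ whose only CRHP zero is a simple zero at the origin. It equals $s/(s+1)$ times a unit of $\mathcal{RH}_\infty$, and the unit can be absorbed into the $\delta_i$. The same orders in $n$ and $q$ follow, with constants that also depend on the weight.

## V. Threshold for Homogeneous Equivalence

Part (i) below is [1, Prop. 3] with the weight inserted, and it has the same proof. Parts (ii) and (iii) show that its threshold is optimal.

**Theorem 2.** Under Assumptions 1 and 2, with $f$ fixed, the following hold.

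(i) If $\rho_*<1$, then $\rho_h=\rho_*$.

(ii) For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $f$ and $\varepsilon$, such that $\rho_*\le1+\varepsilon+C_\varepsilon\xi n$ whenever $n\ge C_\varepsilon$.

(iii) Along every sequence with $\xi n\to0$ and $\xi n^2\to\infty$, we have $\rho_*\to1$ and $\rho_h\to\infty$.

*Proof.* (i) Let a stabilizing $\Delta$ have norm $r<1$, and put
$$
L=f\exp\Bigl(\frac1n\sum_{i=1}^n\operatorname{Log}(1+w\delta_i)\Bigr).
$$
For $0\le x<1$, the set $\{\operatorname{Log}(1+z):|z|\le x\}$ is convex [1, Appendix]. Taking $x=r|w(s)|$ gives $|L-f|\le r|fw|$. Since $L^n=F$, Lemma 1 gives $\rho_h\le r$.

(ii) We may assume $\varepsilon<1$, and it suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$. The plan is to assign all right half plane zeros to a small fraction of the agents and to attenuate those agents strongly. The others make up the lost gain.

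*Choice of parameters.* Put $\theta=\varepsilon/C_3$, $\nu=\varepsilon/d$ and
$$
g(s)=\theta+\frac{1-\theta}{1+bs},
$$
where $b>0$ is chosen below. For every $b$, we have $|\operatorname{Log}g|\le\log(1/\theta)+\pi/2$. Fix $T\ge4/\varepsilon$, independently of $b$, such that
$$
|g^{-\alpha}-1|\le\varepsilon\qquad(0\le\alpha\le4/T).
$$
For $n\ge T$, apply Lemma 6 with $k=m=\lceil n/T\rceil$. Then $\alpha:=m/(n-m)\le4/T$. Define
$$
L_i=L_0VB_i\,g\quad(i\le m),\qquad L_i=L_0\,g^{-\alpha}\quad(i>m).
$$
The powers of $g$ cancel in the product, so (2) holds. We also have
$$
|L_i-K|\le C_\varepsilon|s|,\qquad |L_i|\le C_\varepsilon(n/|s|)^d, \tag{17}
$$
provided that $b$ depends only on $f$ and $\varepsilon$.

*Range of the agents.* We claim that such a $b$ can be chosen with
$$
|L_i/K-1|\le1+3\varepsilon\quad\text{for all } i. \tag{18}
$$
Let $\mathcal D$ be the disc $|z-1|\le1$. It contains $0$ and all values of $1/(1+xs)$ for $x>0$. With $\psi_1=1/(1+s/R)$,
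$$
\frac{\ell\psi_1}K=\Bigl[\frac{\psi_1}K+\Bigl(1-\frac1K\Bigr)\frac1{1+s}\Bigr]+\Bigl(1-\frac1K\Bigr)\frac{\psi_1-1}{1+s}.
$$
The bracket lies in $\mathcal D$, and the last term has modulus at most $1/R\le\varepsilon$. Moreover, $|\psi-\psi_1|\le d\nu=\varepsilon$. Thus $|L_0/K-1|\le1+2\varepsilon$. Since $|L_0/K|\le1$, this proves (18) for $i>m$.

For $i\le m$, put $U_i=L_0VB_i/K$. Then $|U_i|\le C_3$ and $|U_i-1|\le C_4T|s|$. Write
$$
\frac{L_i}K=\frac{1-\theta}{1+bs}+\theta U_i+\frac{(1-\theta)(U_i-1)}{1+bs}.
$$
The first term lies in $\mathcal D$. With $b=C_4T/\varepsilon$, each of the other two has modulus at most $\varepsilon$. This proves (18).

*Rescaling.* Choose $\omega_0>0$ such that $|K/f(s)-1|\le\varepsilon/5$ for $|s|\le\omega_0$. Put $\widetilde L_i(s)=L_i(ans)$. By (5) and (17), a sufficiently large $a$, depending only on $f$ and $\varepsilon$, ensures that $|\widetilde L_i/f|\le\varepsilon$ for $|s|\ge\omega_0$. For $|s|\le\omega_0$, use (18) and its consequence $|L_i/K|\le5$. In both ranges,
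$$
|\widetilde L_i/f-1|\le1+4\varepsilon .
$$
After enlarging $C_\varepsilon$, this bound together with (5) and (17) also gives $|\widetilde L_i/f-1|\le C_\varepsilon n|s|$. Since $1/w=1+\xi/s$,
$$
|\widetilde L_i-f|\le(1+4\varepsilon+C_\varepsilon\xi n)\,|fw| .
$$
Lemma 1 completes the proof of (ii).

(iii) Such a sequence has $n\to\infty$, so (ii) gives $\limsup\rho_*\le1$. Theorem 1 gives $\rho_h\to\infty$. By (i), we must eventually have $\rho_*\ge1$. ∎

## VI. A Biological Application

The genetic ring in [1, Secs. V and VII] has
$$
h(s)=\frac{720}{(s+5.1986)(s+0.4612)},\qquad \mu=0.006247,\qquad \xi=10^{-3}.
$$
Its symmetric equilibrium, and hence $\mu$, does not depend on the number of genes. Here $d=2$ and $K\approx1.876$, so our assumptions hold for every odd $n\ge3$. Theorem 1 and (3) give, as $n\to\infty$,
$$
\rho_h\asymp n^{4/3},\qquad \rho_2\asymp n,\qquad \rho_*\asymp n^{2/3},\qquad \varrho_+<3.3 ,
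$$
where $\asymp$ denotes equality up to constant factors. Moreover, $1+K^n<2^n$ for all $n\ge3$. The example of Section IV-A, rescaled as in the proof of Theorem 1, therefore gives explicit rational perturbations whose norm has the optimal order $n^{2/3}$.

The polynomial $1/h$ has two negative real roots. This agent thus satisfies the monotonicity, convexity and damping conditions of [1, Thms. 3 and 4]. With the high-pass weight, those conditions bound neither $\rho_h/\rho_*$ nor $\rho_*/\varrho_+$.

There is no conflict with the computation for $n=7$ in [1]. The stabilizing perturbation reported there has norm about $0.41$, so Theorem 2(i) confirms homogeneous equivalence in that case. Our constants are not optimized, and we do not claim a separation at the ring lengths built in experiments.

## VII. Conclusion

For odd rings of stable minimum-phase agents with static stage gain above one and a first-order high-pass uncertainty weight, we determined the order of the RIR for every number of distinct perturbations. Homogeneous equivalence holds below radius one and can fail by an arbitrarily large factor at radii arbitrarily close to one. For a fixed weight and long rings, the heterogeneous radius has the order of the square root of the homogeneous radius.

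The heterogeneous perturbations constructed here are not subject to any bound on their dynamic order. Whether the same exponents can be reached with bounded order per agent remains open.

## Appendix

### A. Proof of Lemma 1

The function $\delta_i=(L_i-f)/(fw)$ is analytic in the ORHP, bounded by $r$, and continuous on the CRHP except possibly at $0$. Expand it in powers of $z=(1-s)/(1+s)$, and let $\delta_i^{(m)}$ be its Fejér means. These are real polynomials in $z$, so they belong to $\mathcal{RH}_\infty$. Their norms are at most $r$, and equal functions have equal means.

The means converge to $\delta_i$ uniformly on compact subsets of $j\mathbb R\setminus\{0\}$. Since $fw$ vanishes at $0$ and at infinity, $f(1+w\delta_i^{(m)})\to L_i$ uniformly on $j\mathbb R$. By the maximum principle, the convergence is uniform on the CRHP.

Finally, $1+\prod_iL_i$ is continuous, has no zeros, and tends to $1$ at infinity. It is therefore bounded away from zero, and (2) persists for large $m$. ∎

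### B. Proof of Lemma 2

Let $a$ be the mean in question. Replace $v$ inside the circle by the Poisson integral of its values on the circle. The resulting function $\tilde v$ is nonnegative and superharmonic, with $\tilde v\le v$ and $\tilde v(\tau)=a$. Harnack's inequality gives $\tilde v\ge a/3$ on the disc $|s-\tau|\le\tau/4$. This settles the case where $t$ lies in that disc.

The Green function $G(s)=\log|(s+\tau)/(s-\tau)|$ is at most $\log9$ on the boundary of that disc. It vanishes on the imaginary axis and at infinity. The minimum principle gives $\tilde v\ge aG/(3\log9)$ outside the disc. The claim follows from $G(t)\ge2\min(t/\tau,\tau/t)$ and $2/(3\log9)>1/4$. ∎

### C. Proof of Lemma 6

*Step 1: The return difference.* Define
$$
p(s)=\frac{\operatorname{Log}\ell(s)}{\log K}=\int_1^K\frac t{s+t}\,\frac{dt}{t\log K}.
$$
This is an average of the functions $t/(s+t)$ with $1\le t\le K$. Hence
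$$
\Re p\ge0,\qquad |p|\le\min(1,K/|s|),\qquad |p'|\le1,
$$
and $\Re p\ge1/2$ for $|s|\le1$. Put
$$
\kappa=\log(1+K^n),\qquad P=\Bigl(1-\frac1T\Bigr)p+\frac1T,\qquad E=\psi^n,
$$
$$
\Phi=\kappa PE,\qquad F=e^\Phi-1,\qquad Z=F/L_0^n .
$$
Then $1+L_0^nZ=e^\Phi$ has no zeros, and $Z(0)=1$. It remains to factor $Z$.

Note that $n\log K\le\kappa\le n\log K+\log2$. Also $|E|\le1$ and $|E'|\le dn/R=1/(4KT)$.

For $|s|\le T$, we have $|sP|\le2K$. Thus $|P(E-1)|\le1/(2T)$ and $|E|\ge3/4$, and therefore
$$
0<\kappa\Bigl[\Bigl(1-\frac1T\Bigr)\Re p+\frac1{2T}\Bigr]\le\Re\Phi\le\kappa\Bigl[\Re p+\frac3{2T}\Bigr]. \tag{19}
$$
In particular, $\Re\Phi\ge\kappa/2$ for $|s|\le1$.

For $|s|\ge T$, we have $|P|\le2K/T$, so
$$
|\Phi|\le(2K\kappa/T)\,|E|. \tag{20}
$$

*Step 2: The size of $Z$.* For $|s|\le T$, use $|F|\le2e^{\Re\Phi}$ and $|\ell|^n\ge\frac12e^{\kappa\Re p}$. By (19), these give $|Z|\le6e^{3\kappa/(2T)}$.

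For $|s|\ge T$, inequality (20) and convexity of the exponential give
$$
|F|\le e^{|\Phi|}-1\le|E|\,e^{2K\kappa/T}.
$$
Since $|\ell|\ge1$, we conclude that throughout the CRHP,
$$
\log|Z|\le C(1+n/T). \tag{21}
$$

*Step 3: The zeros of $Z$.* The function $Z$ is analytic on a neighborhood of the CRHP and tends to $\kappa/T\ne0$ at infinity. It therefore has finitely many CRHP zeros. By (19), all of them have modulus greater than $T\ge1$. Let
$$
B(s)=\prod_z\frac{1-s/z}{1+s/\bar z},\qquad S=\sum_z\frac{\Re z}{|z|^2},
$$
where $z$ runs over the ORHP zeros, counted with multiplicity.

The function $Y=1-e^{-\Phi}$ has the same zeros as $Z$. By (19) and (20), $|Y(j\omega)|\le2$ for $|\omega|\le T$, and $|Y(j\omega)|\le2e^{2K\kappa/T}$ otherwise. Moreover,
$$
|Y(s)|\ge1-e^{-\kappa/2}>\tfrac14\qquad(|s|\le1). \tag{22}
$$
Apply the Poisson inequality to $Y/B$ at $s=1$. The set $|\omega|>T$ has harmonic measure at most $1/T$ there, so
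$$
-\log|B(1)|\le\log8+2K\kappa/T^2 .
$$
Each zero contributes at least $2\Re z/|z+1|^2\ge\Re z/(2|z|^2)$ to the left side. Hence
$$
S\le C(1+n/T^2). \tag{23}
$$

*Step 4: The all-pass factors.* Each real zero or conjugate pair contributes at most $2$ to $S$. Assign them in turn to $k$ groups, always choosing a group with the smallest current sum. Every group then has sum at most $S/k+2$. This is at most $C$, by (23) and $k\ge n/T^2$. Let $B_i$ be the product of the factors of $B$ in group $i$.

For $|s|\le1/2$, the logarithmic derivative of one factor has modulus
$$
\frac{2\Re z}{|s-z|\,|s+\bar z|}\le\frac{8\Re z}{|z|^2}. \tag{24}
$$
Since $B_i(0)=1$ and $|B_i|\le1$, we obtain $|B_i-1|\le C|s|$ for $|s|\le1/2$. For $|s|\ge1/2$, the same bound follows from $|B_i-1|\le2$.

*Step 5: The common factor.* The function $O=Z/B$ has no ORHP zeros, and $O(0)=1$. Let $V=O^{1/m}$ be the branch that is positive on the real axis. It extends continuously to the CRHP, with value zero at any imaginary zero of $O$. Since $\|O\|_\infty=\|Z\|_\infty$, inequality (21) and $m\ge n/T$ give $|V|\le C$. Thus $V\in\mathcal A$.

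For $|s|\le1/2$, use $F'/F=\Phi'/Y$ and $|\Phi'|\le2\kappa$. Together with (16) and (22)–(24), these give
$$
\Bigl|\frac{O'}O\Bigr|\le\Bigl|\frac{F'}F\Bigr|+n\Bigl|\frac{L_0'}{L_0}\Bigr|+8S\le Cn .
$$
Hence $|V'|\le Cn/m$ there, and $|V-1|\le C(n/m)|s|$. For $|s|\ge1/2$, this bound follows from $|V|\le C$ and $m\le n$. Finally, $Z=V^mB_1\cdots B_k$, which completes the proof. ∎
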